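# COLLAPSE OF SELF-ORGANIZING MAPS WITH NEARLY UNIFORM STIMULI DISTRIBUTION AND THE HÖLDER EXPONENT 2/5

Claude

*Autonomous unpublished manuscript*

We study where the ordered one-dimensional Kohonen algorithm, with Robbins–Monro learning parameters, places its weights when the number $N$ of neurons is large. Fix a symmetric nonincreasing neighborhood function of finite range which moves at least the nearest neighbors of the winner. We construct a stimuli density, arbitrarily close to the uniform one and Hölder continuous of every order below $2/5$, for which the map collapses. At every equilibrium, and almost surely at every limit point of the algorithm, the number of weights outside any given neighborhood of one endpoint is bounded independently of $N$. The exponent is sharp: every positive density which is Hölder continuous of order above $2/5$ has equilibria obeying the classical magnification law as $N\to\infty$. Where the equilibrium is unique, this locates the almost sure limit of the algorithm.

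*AMS subject classifications.* Primary 62L20; secondary 60J05, 37C65, 92B20.

*Key words and phrases.* Kohonen algorithm, cooperative systems, magnification law, quantization, ratchet effect.

**1. Introduction.** Kohonen's self-organizing map represents a probability distribution by finitely many weights, learned from a stream of samples. Its use in quantization and numerical integration rests on two expectations. The weights should settle down, and, given enough neurons, they should spread over the support of the distribution. This paper concerns the second expectation.

Let the stimuli $v_0,v_1,\dots$ be independent, with a continuous density $p$ on $[0,1]$ which is positive on $(0,1)$. The neighborhood function satisfies
$$\gamma_{-j}=\gamma_j,\qquad 1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_k>0,\qquad \gamma_j=0\ \text{ for } j>k.$$
If $i^*$ is the neuron whose weight is nearest to $v_n$, the weights are updated by
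$$X_i^{n+1}=X_i^n+\varepsilon_n\gamma_{i-i^*}(v_n-X_i^n),\qquad 1\le i\le N.$$
We always assume that $0<\varepsilon_n<1$, $\sum\varepsilon_n=\infty$, $\sum\varepsilon_n^2<\infty$ and
$$X^0\in F^+:=\{x: 0<x_1<\dots<x_N<1\}.$$
The updates preserve $F^+$. On its closure $\bar F^+$, the mean differential equation (m.d.e.) is $\dot x=h(x)$, where
$$h_i(x)=\sum_{j=1}^N\gamma_{i-j}\int_{m_{j-1}}^{m_j}(v-x_i)p(v)\,dv. \tag{1}$$
The cell boundaries are $m_0=0$, $m_N=1$ and $m_j=(x_j+x_{j+1})/2$ for $0<j<N$. An equilibrium is a zero of $h$ in $\bar F^+$.

Almost sure (a.s.) convergence for uniform stimuli goes back to Cottrell and Fort [7]. Sadeghi [17] showed that the m.d.e. is cooperative. By his Lemma 3 and Theorem 4, for $N\ge 2k+2$ all equilibria lie in $F^+$, and if there is only one, then $X^n$ converges to it a.s. No regularity of $p$ beyond continuity is needed. Benaïm, Fort and Pagès [5] proved uniqueness under log-concavity assumptions. Convergence of cooperative algorithms to their set of equilibria is treated in [3, 4].

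These theorems do not say where the limit lies. For $k=0$, optimal quadratic quantizers are equilibria, and for every $p$ their asymptotic density is proportional to $p^{1/3}$ ([11], Theorem 7.5). For $k\ge1$ the m.d.e. has in general no potential [10]. The *magnification law* of Ritter and Schulten [16], Ritter [15] and Dersch and Tavan [9] predicts an asymptotic density proportional to $p^\alpha$, where
$$\alpha=\frac{1+12\sigma^2}{3+18\sigma^2},\qquad \sigma^2=\frac1\Gamma\sum_{j\in\mathbb Z}j^2\gamma_j,\qquad \Gamma=\sum_{j\in\mathbb Z}\gamma_j. \tag{2}$$
These derivations use Taylor expansions, which presuppose that both the density and the map are smooth; see also the discussion in [8]. The computations in the last section of [17] suggest a qualitative difference between $\gamma_1=0$ and $\gamma_1>0$.

We show that, in the class of densities considered in [17], this difference can be extreme. Whenever $\gamma_1>0$, there is one nearly uniform density for which, from every ordered initial state, only a bounded number of weights end up in $[0,1-t]$, for each $t>0$ and however large $N$ is. Its modulus of continuity is $O(t^{2/5}\log^{6/5}(1/t))$. Conversely, every positive density with modulus $o(t^{2/5})$ has equilibria which obey the magnification law.

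The exponent has the following origin. A ripple of relative height $\delta$ in $p$, with wavelength comparable to the spacing of the weights, can push the whole chain in one direction. The largest sustained push is of order $\delta^{5/2}$ per neuron, and we obtain it near a resonance between ripple and chain. Over $N$ neurons it accumulates to $N\delta^{5/2}$, which for $\delta=N^{-\beta}$ is small exactly when $\beta>2/5$.

Several ideas come from other subjects. Hull functions, minimizing configurations and comparison with sliding states are standard for Frenkel–Kontorova chains [1, 2]. Transport by mixing of harmonics is familiar from ratchets [14]. Bounding the defect in a conservation law by a power of the Hölder increment is in the spirit of [6].

Section 2 compares the network with an infinite chain. Section 3 constructs the collapsing examples (Theorem 1). Section 4 shows that the equilibrium equation is approximately variational and deduces the converse (Theorem 2). Section 5 contains concluding remarks.

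**2. Comparison with an infinite chain.** Suppose $p$ is extended beyond $[0,1]$ as a nonnegative, locally bounded function. For an increasing sequence $\xi=(\xi_j)_{j\in\mathbb Z}$, define $h_i^\infty(\xi)$ by (1), with the sum over $j\in\mathbb Z$ and with $m_j=(\xi_j+\xi_{j+1})/2$ for all $j$.

In both formulas, a stimulus $v$ above the $i$th weight has coefficient $\gamma_r$, where $r$ counts the boundaries $m_l<v$ with $l\ge i$. For a stimulus below that weight, $r$ counts the boundaries $m_l>v$ with $l<i$. This gives the property underlying cooperativity:

(M) If the $i$th weight is held fixed and remains between $m_{i-1}$ and $m_i$, then moving cell boundaries to the right does not decrease the sum in (1).

LEMMA 1. *Let $x\in\bar F^+$, let $\xi$ be increasing, and suppose $x_i=\xi_i$ for some $1\le i\le N$.*

(i) *If $x_j\ge\xi_j$ for $1\le j\le N$, $\xi_1\le0$ and $\xi_{N+k+1}\le1$, then $h_i(x)\ge h_i^\infty(\xi)$.*

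(ii) *If $x_j\le\xi_j$ for $1\le j\le N$, $\xi_N\ge1$ and $\xi_{-k}\ge0$, then $h_i(x)\le h_i^\infty(\xi)$.*

PROOF. Consider (i). For $x_i<v<1$, the coefficient in $h_i(x)$ is at least that in $h_i^\infty(\xi)$, since $x$ has fewer boundaries and they lie further right. For $0<v<x_i$ the reverse inequality holds, since the additional boundaries of $\xi$ on this side are nonpositive. In $h_i^\infty(\xi)$, stimuli $v<0$ make a nonpositive contribution and stimuli $v>1$ have coefficient zero. This proves (i), and (ii) follows by reflection. $\square$

We use the Kushner–Clark theorem ([12], Theorem 2.3.1; see [17], Lemma 1, for this algorithm) in the following form. With probability one, every limit point of $(X^n)$ lies on a solution of the m.d.e., defined for all real times, which consists of limit points.

LEMMA 2. *Let $Y:\mathbb R\to(-\infty,1)$ be continuous and strictly increasing, with $Y(0)=0$ and*
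$$h_0^\infty\big((Y(s+j))_{j\in\mathbb Z}\big)>0\qquad\text{for all } s\ge0.$$
*Then, for every $N$, every equilibrium and a.s. every limit point of $(X^n)$ satisfies $x_i\ge Y(i-1)$ for all $i$.*

PROOF. Let $\Omega$ be a single equilibrium or the limit set. It is a compact union of complete solutions. Let $\tau$ be the supremum of those $t$ for which $x_j\ge Y(j+t)$ for all $x\in\Omega$ and all $j$. Clearly $\tau\ge-N$.

Suppose $\tau<-1$. By compactness, $x_i=Y(i+\tau)$ for some $x\in\Omega$ and some $i$. Since $x_i\ge0$, we have $i+\tau\ge0$. Lemma 1(i), with $\xi_j=Y(j+\tau)$, gives $h_i(x)>0$. The solution in $\Omega$ through $x$ then has $i$th coordinate below $Y(i+\tau)$ at small negative times, a contradiction. $\square$

**3. Densities for which the map collapses.** In this section $k\ge1$. Put $L=k+\frac12$, and let $K(t)=\gamma_j/\Gamma$ for $|t-j|<\frac12$. Thus $K$ is an even probability density. For functions $Y$ and $\rho$ define
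$$\bar Y(s)=\tfrac12\big(Y(s-\tfrac12)+Y(s+\tfrac12)\big),$$
$$H[Y,\rho](s)=\int K(t)\big(\bar Y(s+t)-Y(s)\big)\rho(s+t)\,dt.$$
If $Y'>0$ and $\rho=p(\bar Y)\bar Y'$, the substitution $v=\bar Y(s+t)$ yields
$$h_0^\infty\big((Y(s+j))_j\big)=\Gamma\,H[Y,\rho](s). \tag{3}$$
For fixed $\rho$, the expression $H$ is linear in $Y$. We shall therefore choose $\rho$, solve for $Y$, and only then read off $p$.

Introduce the even entire functions
$$\hat K(z)=\int K(t)e^{zt}dt=\frac{2\sinh(z/2)}{\Gamma z}\sum_j\gamma_je^{jz},\qquad M(z)=\cosh\frac z2,\qquad D=1-\hat KM.$$
Let $T(a,b,c)$ be the sum, over the six permutations of $(a,b,c)$, of
$$\hat K'(a)\,D(b)\,\big(M(c)-\hat K(c)\big)\big(M(a)\hat K(c)-\hat K(b)\big). \tag{4}$$
Note that $T(-a,-b,-c)=-T(a,b,c)$. We write $\mathrm i$ for the imaginary unit.

LEMMA 3. *There are integers $0<n_1<n_2$ such that, with $n_0=n_1+n_2$ and $\omega_0=4\pi/n_0$, the function $\omega\mapsto T(\mathrm in_0\omega,-\mathrm in_1\omega,-\mathrm in_2\omega)$ and its derivative do not both vanish at $\omega_0$.*

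PROOF. Let $b\to+\infty$ along the real axis, with $c=-a-b$. Put $E=e^{La}$ and $G=e^{a/2}$. Locally uniformly in $a\in\mathbb C$,
$$\hat K(c)\sim E\hat K(b),\quad \hat K'(b)\sim L\hat K(b),\quad \hat K'(c)\sim-LE\hat K(b),\quad M(c)\sim GM(b).$$
Also $M(b)\to\infty$, while $M(b)/\hat K(b)\to0$ because $k\ge1$. Group the six terms according as $a$ occupies the first, second or third position in (4). Then $T(a,b,c)/(E\hat K(b)^3M(b))$ tends, locally uniformly, to
$$\hat K'(a)\big[M(a)(E+G)-1-EG\big]+LD(a)(G-E)+L\big(M(a)-\hat K(a)\big)(EG-1).$$
At $a=4\pi\mathrm i$ we have $E=G=M=D=1$ and $\hat K=M'=0$. The derivative of the limit at this point is therefore
$$0+L(\tfrac12-L)+L(L+\tfrac12)=L\ne0,$$
and the limit itself vanishes there.

Let $T_0(b)$ and $T_1(b)$ be the value and the $a$-derivative of $T(a,b,-a-b)$ at $a=4\pi\mathrm i$. Both are entire, and we have shown that $T_1\not\equiv0$. Choose a rational $n_1/n_0\in(0,\frac12)$ so that $b_0=-4\pi\mathrm in_1/n_0$ satisfies $T_0(b_0)\ne0$ if $T_0\not\equiv0$, and $T_1(b_0)\ne0$ otherwise. In the first case the value in the lemma is nonzero. In the second case the derivative equals $\mathrm in_0T_1(b_0)\ne0$. $\square$

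LEMMA 4. *There are $\Delta_0,c_0>0$ and $C^\infty$ functions $u(\Delta,\theta)$, $r(\Delta,\theta)$ on $[0,\Delta_0]\times\mathbb R/2\pi\mathbb Z$ with the following property. For $\omega=\omega_0+\Delta$, the functions $Y(s)=s+u(\Delta,\omega s)$ and $\rho(s)=1+r(\Delta,\omega s)$ satisfy*
$$Y'\ge\tfrac12,\qquad\rho\ge\tfrac12,\qquad H[Y,\rho]\ge c_0\Delta^5,\qquad\|\rho/\bar Y'-1\|_{C^1}=O(\Delta^2).$$

PROOF. For small $A$ and $B$ take
$$r(\theta)=A\cos n_0\theta+B(\cos n_1\theta+\sin n_2\theta).$$
Write $r(\omega s)=\sum r_ae^{as}$ and $u(\omega s)=\sum u_ae^{as}$, with $a\in\mathrm i\omega\mathbb Z\setminus\{0\}$. Then
$$H=\sum_a\big(\hat K'(a)r_a-D(a)u_a\big)e^{as}+\sum_{a,b}\big(M(a)\hat K(a+b)-\hat K(b)\big)u_ar_be^{(a+b)s}. \tag{5}$$
We choose $u$ so that $H$ is constant.

On the imaginary axis, $\hat K$, $M$ and each of their derivatives are bounded. For $\omega$ near $\omega_0$, the numbers $D(a)$ are bounded away from zero, because $K$ is a probability density and $|a|\ge\omega$. The equations for the nonzero frequencies in (5) are thus solved by a Neumann series. Its $m$th term is homogeneous of degree $m$ in $(A,B)$. It is a trigonometric polynomial of degree at most $mn_0$, whose coefficients have absolute sum at most $C^m(|A|+|B|)^m$. Differentiation in $\theta$ or $\omega$ costs only powers of $m$. Hence $u$ is smooth in all variables, and so is the resulting constant $H=w(A,B,\Delta)$.

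The linear part of $u_a$ is $\hat K'(a)r_a/D(a)$, and $w=\sum_c(M(c)-\hat K(c))u_{-c}r_c$. One more iteration of (5) shows that the cubic part of $w$ is the sum, over $a+b+c=0$, of (4) multiplied by $r_ar_br_c/(D(a)D(b)D(c))$. Since $n_1\ne n_2$, only the permutations of $\pm(a,b,c)$ with $(a,b,c)=\mathrm i\omega(n_0,-n_1,-n_2)$ contribute to $AB^2$. Its coefficient is
$$\frac{\mathrm i}{4}\,\frac{T(a,b,c)}{D(a)D(b)D(c)}.$$

By Lemma 3, the Taylor series of $w$ contains $AB^2$ or $AB^2\Delta$ with a nonzero coefficient. Fix a small $A>0$ for which the Taylor series of $w(A,\cdot,\cdot)$ contains $B^2$ or $B^2\Delta$. In $w(A,\tau\Delta^2,\Delta)$, the coefficient of $\Delta^4$ or of $\Delta^5$ is then a nonzero polynomial in $\tau$. Fix $\tau$ outside its zeros and set $B=\tau\Delta^2$. For small $\Delta>0$, $w$ has constant sign and $|w|\ge c_0\Delta^5$. Smallness of $A$ and $\Delta_0$ gives $Y',\rho\ge\frac12$.

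To estimate $\rho/\bar Y'$, put
$$Y^0(s)=s+\frac{A\sin n_0\omega s}{n_0\omega\cos(n_0\omega/2)},\qquad \rho^0(s)=(\bar Y^0)'(s)=1+A\cos n_0\omega s.$$
By (3), $\Gamma H[Y^0,\rho^0]$ is the value of $h_0^\infty$ for $p\equiv1$. This is a polynomial in the differences $Y^0(s+j)-Y^0(s)$ which vanishes on arithmetic progressions. The second differences of $Y^0$ carry the factor $2\cos n_0\omega-2=O(\Delta^2)$. As $B=O(\Delta^2)$, it follows that $H[Y^0,\rho]$ is a trigonometric polynomial of bounded degree with coefficients $O(\Delta^2)$. The same Neumann series, with this source term, gives $\|Y-Y^0\|_{C^2}=O(\Delta^2)$. The estimate for $\rho/\bar Y'$ follows.

Finally, if $w<0$, replace $(u(\theta),r(\theta))$ by $(-u(-\theta),r(-\theta))$. This reverses the sign of $H$ and preserves the other bounds. $\square$

We now let the wavelength decrease slowly, so that infinitely many weights fit into a finite interval.

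**THEOREM 1.** *Fix a neighborhood function with $k\ge1$, and let $\zeta>0$. In each of the following cases there are a probability density $p$ on $[0,1]$ and a constant $C$ such that, for every $N$, the stated inequalities hold at every equilibrium. For every $X^0\in F^+$, they also hold a.s. at every limit point of $(X^n)$.*

(a) *$|p-1|\le\zeta$, the modulus of continuity of $p$ is $O(t^{2/5}\log^{6/5}(1/t))$ as $t\to0$, and*
$$x_i\ge1-\frac{C}{\log(i+1)},\qquad1\le i\le N.$$

(b) *$p\in C^\infty([0,1])$, $p>0$ on $[0,1)$, $p$ vanishes to infinite order at $1$, and*
$$x_i\ge1-\frac Ci,\qquad1\le i\le N.$$

PROOF. For large $s$, define $Z$, $\Delta$, $e$ and $\mu$ as follows:
$$\text{(a)}\quad Z=-1/\log s,\qquad\Delta=(s^{-1}\log s)^{1/5},\qquad e=1,\qquad\mu=s^{-1};$$
$$\text{(b)}\quad Z=-1/s,\qquad\Delta=\Delta_0,\qquad e=\exp(-\sqrt s),\qquad\mu=s^{-1/2}.$$
Let $\eta=Z'$, let $\Theta$ be a primitive of $\omega_0+\Delta$, and put
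$$Y=Z+\eta\,u(\Delta,\Theta),\qquad\rho=e\,\eta\,\big(1+r(\Delta,\Theta)\big).$$
The first two derivatives of $\log\eta$, $\log e$ and $\Delta$ are $O(\mu)$. On bounded $t$-intervals, the functions
$$\frac{Y(s+t)-Z(s)}{\eta(s)}\qquad\text{and}\qquad\frac{\rho(s+t)}{e(s)\eta(s)}$$
are therefore within $O(\mu(s))$ in $C^2$ of $t+u(\Delta,\Theta+\omega t)$ and $1+r(\Delta,\Theta+\omega t)$, where $\Delta$, $\Theta$ and $\omega$ are frozen at $s$. This pair is a translate of the pair in Lemma 4.

Put $P=\rho/(e\bar Y')$. Since $\mu=o(\Delta^5)$, for all sufficiently large $s$ we obtain
$$Y'\asymp\bar Y'\asymp\eta,\qquad P\asymp1,\qquad|P-1|+|P'|\le C\Delta^2,$$
$$H[Y,\rho]\ge e\eta^2(c_0\Delta^5-C\mu)>0.$$
Both $Y$ and $\bar Y$ increase to $0$. Define $p$ on a left neighborhood of $0$ by $p(\bar Y(s))=e(s)P(s)$, and at $0$ by continuity. Then (3) applies.

In case (a), put $\varpi(t)=t^{2/5}\log^{6/5}(1/t)$. This function is increasing and concave near $0$, and $\Delta^2\asymp\varpi(\eta)$. For large $s<s'$, with $\lambda=\min(s'-s,1)$,
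$$|P(s')-P(s)|\le C\lambda\varpi(\eta(s))\le C\varpi(\lambda\eta(s))\le C'\varpi\big(\bar Y(s')-\bar Y(s)\big).$$
This is the required modulus, and $p(0)=1$. In case (b), every derivative of $p$ at $\bar Y(s)$ equals $\exp(-\sqrt s)$ times a function of at most polynomial growth. So $p$ is smooth up to $0$ and vanishes there to infinite order.

Take $s_0$ large, map $[Y(s_0),0]$ onto $[0,1]$ by an increasing affine map, and normalize the density. These operations preserve the sign of $h^\infty$, and in case (a) they give $|p-1|\le\zeta$ if $s_0$ is large enough. Now apply Lemma 2 to $s\mapsto1-Y(s_0+s)/Y(s_0)$, continued increasingly to $s<-k-1$. It gives $1-x_i\le C|Z(s_0+i-1)|$, as claimed. $\square$

REMARK 1. In both cases the number of weights in $[0,1-t]$ is bounded independently of $N$, for each $t>0$. The empirical distribution of the weights therefore tends to the point mass at $1$. Moreover, $[0,\frac12]$ contains an interval of length bounded below which is free of weights. Hence the quantization error $\int\min_i(v-x_i)^2p(v)\,dv$ is bounded away from zero, whereas its optimal value is $O(N^{-2})$.

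**4. Variational analysis of the equilibrium equation.** Now let $k\ge0$, and let $p$ be continuous and positive on $[0,1]$. Put
$$\delta=\max\Big(\frac1N,\ \sup_{|v-v'|\le1/N}|\log p(v)-\log p(v')|\Big),\qquad\mathcal E=N\delta^{5/2}+\delta^{1/2}. \tag{6}$$
Implied constants depend only on $\gamma$ and $\max p/\min p$. Until the statement of Theorem 2, we assume that $\mathcal E$ is smaller than a suitable such constant. Our aim is to construct chains on which $h^\infty$ has a prescribed sign.

Extend $p$ to an even function of period $2$. Replace $p(v)$ by $p(v/\ell)$, where $\ell\asymp N$ will be chosen later. This dilation preserves the sign of $h^\infty$. Introduce the mass coordinate $y=\int_0^vp$, and write its inverse as $v=U'(y)$. The function $f=\log U''$ is bounded, has period $2\ell$, and satisfies
$$|f(y)-f(y')|\le C\delta(1+|y-y'|). \tag{7}$$

For a sequence $(y_l)_{l\in\mathbb Z}$ put
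$$d_l=\tfrac12(y_{l+1}-y_{l-1}),\qquad w_l=y_{l+1}-2y_l+y_{l-1}.$$
Call the sequence *regular* if $y_{l+1}-y_l\asymp1$ and $w_l=O(\delta)$, uniformly in $l$. Regard $m_l=U'(y_l)$ as trial boundaries, and define
$$R_i=\sum_j\gamma_j(y_{i+j}-y_{i+j-1}),\qquad\xi_i=\frac1{R_i}\sum_j\gamma_j\big(U(y_{i+j})-U(y_{i+j-1})\big),$$
$$e_l=(R_l+R_{l+1})\big(m_l-\tfrac12(\xi_l+\xi_{l+1})\big).$$
For a regular sequence, $\xi_i=\frac12(m_{i-1}+m_i)+O(\delta)$, so $m_{i-1}<\xi_i<m_i$. With the trial boundaries in place of the midpoints, the sum defining $h_i^\infty(\xi)$ is zero. By (M),
$$\pm e_l<0\ \text{ for all } |l-i|\le k+1\qquad\Longrightarrow\qquad\pm h_i^\infty(\xi)>0. \tag{8}$$
The inequality is strict because the boundary $m_{i+k}$ moves and $\gamma_k>\gamma_{k+1}$.

We next construct an energy whose gradient is nearly proportional to $e_l$. For a family $(F_i)$ of local functions of the sequence, write $\partial_lF=\sum_i\partial F_i/\partial y_l$. The building block, classical in polygonal approximation [13], is the area between the graph of $U$ and a chord:
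$$I(y,y')=\frac12\int_y^{y'}(t-y)(y'-t)U''(t)\,dt.$$
With $b_j=\gamma_{j-1}-\gamma_{j+1}$, let
$$a_l=\sum_{j\ge1}b_j\big(I(y_{l-j},y_l)+I(y_l,y_{l+j})\big),$$
$$D_{l,j}=\int_{y_l}^{y_{l+j}}(y_{l+j}-t)U''(t)\,dt=U(y_{l+j})-U(y_l)-m_l(y_{l+j}-y_l).$$
Differentiation and summation by parts give
$$\partial_la=\sum_{j\ge1}b_j(D_{l,-j}-D_{l,j})=R_l(m_l-\xi_l)+R_{l+1}(m_l-\xi_{l+1}).$$
Since $R_{l+1}-R_l=\sum_j\gamma_jw_{l+j}$, we obtain the exact identity
$$e_l=\partial_la+\tfrac12(\xi_{l+1}-\xi_l)\sum_j\gamma_jw_{l+j}. \tag{9}$$

A superscript $0$ will mean that $U''$ is replaced by $1$. At the sequence $y_l=l$,
$$a_l^0=\bar a:=\frac16\sum_{j\ge1}j^3b_j=\frac{\Gamma(1+3\sigma^2)}6.$$
The linearizations of $\partial_la^0$ and $e_l^0$ at this sequence are convolutions. By (9), their Fourier symbols are, respectively,
$$(2-2\cos\lambda)\Pi_0(\lambda):=\sum_{j\ge1}jb_j(2-2\cos j\lambda),$$
$$(2-2\cos\lambda)\Pi(\lambda):=\sum_{j=0}^k(\gamma_j-\gamma_{j+1})(2j+1)\big(2-\cos j\lambda-\cos(j+1)\lambda\big).$$
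Both $\Pi_0$ and $\Pi$ are even trigonometric polynomials, with $\Pi_0(0)=6\bar a$ and $\Pi(0)=6\bar a-\Gamma/2$. The term $j=k$ shows that $\Pi>0$ everywhere. We also write $\Pi$ for the convolution with this symbol. Its inverse has exponentially decaying coefficients, and so is bounded in the supremum norm.

Put $q=3-3\alpha$. By (2), $q\Pi(0)=\Pi_0(0)$; this is where the value of $\alpha$ enters. Hence there is a finitely supported even sequence $(\kappa_j)$ with
$$q\Pi(\lambda)-\Pi_0(\lambda)=(2-2\cos\lambda)\sum_j\kappa_je^{\mathrm ij\lambda}.$$
Define
$$\mathcal B_l=a_l^0+\tfrac12d_lw_l\sum_j\kappa_jw_{l+j},\qquad\nu_l=a_l/a_l^0,\qquad\mathcal L_l=\nu_l^{\,q}\,\mathcal B_l.$$
Here $\nu_l$ is a local average of $U''$. The function $\mathcal B_l$ is a homogeneous cubic polynomial in the gaps, equal to $\bar ag^3$ when all gaps equal $g$. By construction, the Hessian of $\sum_l\mathcal B_l$ with respect to the gaps, at unit gaps, is $q\Pi$.

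LEMMA 5. *There is a continuous function $Q(y,d)$, of period $2\ell$ in $y$, with the following properties for $d\asymp1$.*

(i) *$Q$ and its Lipschitz constant in $d$ are $O(\delta^2)$.*

(ii) *If $\bar d(\cdot)\asymp1$ has Lipschitz constant $O(\delta)$, then*
$$\int_y^{y'}Q(t,\bar d(t))\,dt=O(\delta^2+\delta^3|y'-y|).$$

(iii) *If $(y_l)$ is regular and $\partial_l\mathcal L=O(\delta^2)$ for all $l$, then*
$$q\nu_l^{\,q-1}e_l-\partial_l\mathcal L=Q(y_l,d_l)+O(\delta^3). \tag{10}$$

PROOF. Call $\psi$ a *test kernel* if it vanishes at infinity, $\int\psi=0$, and $\int e^{c|t|}|d\psi(t)|<\infty$ for some $c>0$. Put
$$W_\psi(y,d)=\int\psi(t)f(y+td)\,dt,\qquad\nu(y,d)=\exp\int_{-1/2}^{1/2}f(y+td)\,dt.$$
By (7), $W_\psi=O(\delta)$. Both $W_\psi$ and $\nu$ have Lipschitz constant $O(\delta)$ in $(y,d)$. To see this, subtract a local value of $f$ and change variables so that the derivatives fall on the kernel.

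Fix $l$, let $d=d_l$ and $\nu=\nu(y_l,d)$, and write
$$y_{l+j}=y_l+d(j+u_j),\qquad U''(y_l+td)=\nu(1+\varphi(t)).$$
For bounded $j$ and $t$, both $u_j$ and $\varphi(t)$ are $O(\delta)$. By homogeneity, the left side of (10) is $\nu^qd^2$ times a functional $\mathcal Q(u,\varphi)$ which depends only on $\gamma$.

This functional has no constant or linear part. Indeed, take $d=\nu=1$. Up to terms quadratic in $(u,\varphi)$, the product rule, (9) and the choice of $\kappa$ give, respectively,
$$\partial_l\mathcal L\simeq\partial_l\mathcal B+q(\partial_la-\partial_la^0),\qquad e_l\simeq e_l^0+(\partial_la-\partial_la^0),\qquad\partial_l\mathcal B\simeq qe_l^0. \tag{11}$$

Further, $\mathcal Q$ is a smooth function of finitely many $u_j$ and of finitely many integrals $\int\chi(u,t)\varphi(t)\,dt$. Here $\chi$ is one of the kernels in $I$ or $D_{l,j}$. Each $\chi(u,\cdot)$ has a first-order expansion in $u$ with remainder $O(|u|^2)$ in $L^1$, and the coefficients have compact support and bounded variation. Therefore, up to $O(\delta^3)$, $\mathcal Q$ is a finite linear combination of products of two factors. Each factor is a $u_j$ or an integral $\int\chi\varphi$ with a fixed kernel of that kind. For the latter,
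$$\int\chi\varphi=W_\psi(y_l,d)+O(\delta^2),\qquad\psi=\chi-\Big(\int\chi\Big)\mathbf 1_{[-1/2,1/2]}.$$

The $u_j$ have the same form. Since $\mathcal Q=O(\delta^2)$, the hypothesis of (iii) gives $e_i=O(\delta^2)$ for every $i$. The second relation in (11) then reads
$$(\Pi w)_i=d_iW_{\psi_0}(y_i,d_i)+O(\delta^2)$$
for a fixed test kernel $\psi_0$. Apply $\Pi^{-1}$, and use the Lipschitz bound for $W_{\psi_0}$ together with
$$y_{l+i}=y_l+id+O(\delta i^2),\qquad d_{l+i}=d+O(\delta|i|).$$
For bounded $j$, this gives $w_{l+j}/d=W_\psi(y_l,d)+O(\delta^2)$, where $\psi$ is an exponentially weighted sum of translates of $\psi_0$. Since $u_0=0$ and $u_1=u_{-1}$, each $u_j$ is a finite linear combination of these second differences.

We have thus found test kernels, depending only on $\gamma$, with
$$\mathcal Q=\sum_r(W_{\psi_r}W_{\chi_r})(y_l,d_l)+O(\delta^3).$$
The reflection $y_j\mapsto-y_{-j}$, $U(y)\mapsto U(-y)$ preserves the hypotheses and reverses the sign of the left side of (10) at the corresponding site. Apply the last formula to the reflected data and average the two expressions. The products of two even kernels and of two odd kernels cancel. We may therefore assume that every $\psi_r$ is even and every $\chi_r$ is odd. Set
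$$Q(y,d)=\nu(y,d)^q\,d^2\sum_r(W_{\psi_r}W_{\chi_r})(y,d).$$
Then (i) and (iii) hold.

For (ii), let $\psi$ be even and $\chi$ odd, and put $S_{s,t}(y)=(f(y+sd)-f(y+td))^2$. Since both kernels have integral zero,
$$W_\psi W_\chi=-\frac12\iint\psi(s)\chi(t)S_{s,t}(y)\,ds\,dt.$$
Now $S_{-s,-t}(y)=S_{s,t}(y-(s+t)d)$. By parity, $W_\psi W_\chi=\partial_y\Psi$, where
$$\Psi(y,d)=-\frac14\iint\psi(s)\chi(t)\int_{y-(s+t)d}^yS_{s,t}(y')\,dy'\,ds\,dt.$$
By (7), $\Psi=O(\delta^2)$. Taking $sd$ and $td$ as integration variables moves all dependence on $d$ into the kernels. So the Lipschitz constant of $\Psi$ in $d$ is also $O(\delta^2)$.

Divide the range of integration in (ii) into unit intervals. On each, freeze $\bar d$ and the factor $\nu^q\bar d^{\,2}$, at a cost of $O(\delta^3)$. The resulting increments of $\Psi$ telescope, with an error $O(\delta^3)$ at each junction and $O(\delta^2)$ at the two ends. $\square$

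By (ii), the second-order defect can be absorbed into a small potential, provided the gaps are known in advance. For a minimizer they are known to within $O(\delta^{1/2})$, and this produces the power $5/2$.

LEMMA 6. *There is a constant $c_1>0$ with the following property. Let $\tau$ be a $C^1$ function of period $2\ell$ with $|\tau|\le c_1$ and $|\tau'|\le\delta^2$. Then there is a regular sequence such that, for all $l$,*
$$q\nu_l^{\,q-1}e_l=-2\bar a\tau'(y_l)+O(\delta^{5/2}), \tag{12}$$
$$\int_{m_l}^{m_{l+1}}p^\alpha\,dv=1+O(\|\tau\|_\infty+\delta^{1/2}). \tag{13}$$
*The implied constants do not depend on $\tau$.*

PROOF. Let $\bar f$ be the convolution of $f$ with a fixed smooth probability density of compact support. Then $\bar f-f$, $\bar f'$ and $\bar f''$ are $O(\delta)$. Put
$$z(y)=\int_0^ye^{q\bar f/3},\qquad\bar g=(1+\tau)^{1/3},\qquad\bar d=\bar g/z'.$$
Since $1-q/3=\alpha$, we have $dz=(1+O(\delta))p^\alpha\,dv$.

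By Lemma 5(ii) and $\delta\ge1/N$, the mean $\bar Q$ of $Q(y,\bar d(y))$ over a period is $O(\delta^3)$. Define the periodic potential
$$V(y)=2\bar a\tau(y)+\int_0^y\big(Q(t,\bar d(t))-\bar Q\big)\,dt.$$
Because $N\delta^3\le\delta^{1/2}$, it satisfies
$$V'=O(\delta^2),\qquad V=2\bar a\tau+O(\delta^{1/2}). \tag{14}$$

Use the variables $z_l=z(y_l)$, with gaps $g_l=z_{l+1}-z_l$. By (7) and homogeneity, $\mathcal L_l-\mathcal B_l(z)$ and its first derivatives are $O(\delta)$ whenever the gaps involved lie in $[\frac12,2]$.

Let $\mathcal T_l$ be the second-order Taylor polynomial of $\mathcal B_l(z)$ at unit gaps. For a small constant $r$, let $\chi_l$ be a smooth cutoff at scale $r$. It equals $1$ when all the gaps involved are within $r$ of $1$, and vanishes when one of them is further than $2r$ from $1$. Let $N'\asymp N$ be an integer nearest to $\int dz/\bar g$, taken over one period. Minimize
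$$\sum_{l=1}^{N'}\big[\mathcal T_l+\chi_l(\mathcal L_l-\mathcal T_l)+V(y_l)\big] \tag{15}$$
over all real sequences with $z_{l+N'}=z_l+z(2\ell)$. Up to a constant, $\sum\mathcal T_l=\frac q2\langle g-1,\Pi(g-1)\rangle$, and the other terms are bounded. The sum is also invariant under translation by $z(2\ell)$. Hence a minimizer exists.

*Consecutive gaps.* Let $G_l$ be the derivative of $\sum_i[\mathcal T_i+\chi_i(\mathcal B_i(z)-\mathcal T_i)]$ with respect to $g_l$. Stationarity in $z_l$ gives $G_l-G_{l-1}=O(\delta)$. Now $G_l$ is a fixed function of finitely many $g_{l+j}$, and its partial derivatives differ everywhere by $O(r)$ from the coefficients of $q\Pi$. Writing $(\nabla g)_l=g_l-g_{l-1}$, the mean value theorem gives
$$\|q\Pi\nabla g\|_\infty\le Cr\|\nabla g\|_\infty+O(\delta).$$
Fix $r$ small enough. Since $\Pi^{-1}$ is bounded,
$$g_l-g_{l-1}=O(\delta). \tag{16}$$

*Distant gaps.* We claim that if $g_l$ and $g_{l'}$ are within $r/2$ of $1$, then
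$$g_l^3-\tau(y_l)=g_{l'}^3-\tau(y_{l'})+O(\delta^{1/2}). \tag{17}$$
Let $J=\lceil\delta^{-1/2}\rceil$. If the cyclic distance between $l$ and $l'$ is at most $2J$, the claim follows from (16). Otherwise, replace the $J$ gaps after $z_l$ by $J+1$ equal gaps, and the $J$ gaps after $z_{l'}$ by $J-1$ equal gaps, keeping the ends of both blocks fixed. After relabeling, this is a competitor in (15).

Enlarge the first block by a bounded number of sites, so that it contains all the terms affected there. Before and after the change, all gaps in and near it are $g_l+O(\delta^{1/2})$. Expand $\mathcal B$ about the constant gap $g_l$. If the enlarged block has $J'$ sites and $z$-length $\lambda$, its contribution to (15) is
$$J'\bar ag_l^3+3\bar ag_l^2(\lambda-J'g_l)+J'V(y_l)+O(\delta^{1/2}).$$
The error consists of $O(\delta)$ per site and $O(\delta^{1/2})$ from the ends. Inserting a point thus changes (15) by $V(y_l)-2\bar ag_l^3+O(\delta^{1/2})$. In the same way, the removal changes it by $2\bar ag_{l'}^3-V(y_{l'})+O(\delta^{1/2})$. The total is nonnegative. Exchanging $l$ and $l'$ and using (14) proves (17).

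The mean gap is $1+O(c_1+\delta)$, so by (16) some gap is $1+O(c_1+\delta)$. If $c_1$ and $\delta$ are small, (17) shows that every gap within $r/2$ of $1$ is within $r/4$ of $1$. By (16), this property propagates to all gaps. Hence the cutoffs equal $1$ near the minimizer, $(y_l)$ is regular, and
$$g_l^3=\bar g(y_l)^3+\mu+O(\delta^{1/2})$$
for some constant $\mu$. The choice of $N'$ gives $\sum_{l=1}^{N'}g_l/\bar g(y_l)=N'(1+O(\delta))$, which forces $\mu=O(\delta^{1/2})$. This proves (13), and also $d_l=\bar d(y_l)+O(\delta^{1/2})$.

Finally, stationarity reads $\partial_l\mathcal L=-V'(y_l)=O(\delta^2)$. By Lemma 5(iii),
$$q\nu_l^{\,q-1}e_l=-2\bar a\tau'(y_l)+Q(y_l,d_l)-Q(y_l,\bar d(y_l))+O(\delta^3).$$
Lemma 5(i) now gives (12). $\square$

We return to the original density on $[0,1]$ and put $\Lambda(v)=\int_0^vp^\alpha\big/\int_0^1p^\alpha$.

**THEOREM 2.** *Let $k\ge0$, let $p$ be continuous and positive on $[0,1]$, and define $\delta$ by (6). There is a constant $C$, depending only on $\gamma$ and $\max p/\min p$, such that for every $N$ some equilibrium satisfies*
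$$\max_{1\le i\le N}\Big|\Lambda(x_i)-\frac iN\Big|\le C\big(N\delta^{5/2}+\delta^{1/2}\big). \tag{18}$$
*Moreover, there are a nonempty open set of initial states in $F^+$ and a constant $C'=C'(N,p,\gamma)$ such that, from these states, all $X^n$ satisfy (18) with probability at least $1-C'\sum\varepsilon_n^2$.*

PROOF. For $0<\varepsilon<1$, the map $x\mapsto x+\varepsilon h(x)$ is an average of updates, and so preserves the convex set $\bar F^+$. By Brouwer's theorem an equilibrium exists. If $\mathcal E$ is not small, (18) holds throughout $\bar F^+$ for large $C$. We may therefore assume that $\mathcal E$ is small.

Choose large constants $C_1$ and then $C_2$, and put
$$\zeta=C_2\mathcal E\le\tfrac12,\qquad\ell=(1-\zeta)N\Big/\int_0^1p^\alpha.$$
In the mass coordinate, the original interval becomes $[0,\ell]$. Take a function $\tau$ of period $2\ell$ with $\tau'=C_1\delta^{5/2}$ on $[-\ell/4,5\ell/4]$, and with $\tau'=O(C_1\delta^{5/2})$ and $\tau=O(C_1N\delta^{5/2})$ everywhere. For small $\mathcal E$, Lemma 6 applies to $\tau$ and to $-\tau$.

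Let $\xi^-$ and $\xi^+$ be the respective chains, scaled back by $1/\ell$. If $C_1$ is large, (12) and (8) give
$$h_i^\infty(\xi^-)>0\ \text{ when }\xi_i^-\in[0,1],\qquad h_i^\infty(\xi^+)<0\ \text{ when }\xi_i^+\in[0,1].$$
Relabel them so that $\xi^-_{N+k+1}$ is the last point of $\xi^-$ not exceeding $1$, and $\xi^+_{-k}$ is the first nonnegative point of $\xi^+$. Extend $\Lambda$ to $\mathbb R$ using the periodic extension of $p$. By (13), for $1\le i\le N$,
$$\Lambda(\xi_i^-)=\frac{i/N-\zeta}{1-\zeta}+O(\mathcal E),\qquad\Lambda(\xi_i^+)=\frac{i/N}{1-\zeta}+O(\mathcal E),$$
with constants independent of $C_2$. For large $C_2$ it follows that $\xi_i^-<\xi_i^+$, $\xi_1^-<0$ and $\xi_N^+>1$.

All points of the compact convex set
$$\mathcal K=\{x\in\bar F^+:\ \xi_i^-\le x_i\le\xi_i^+\text{ for all } i\}$$
satisfy (18). The inequalities defining $\mathcal K$ are strict at $x_i=\frac12(\max(\xi_i^-,0)+\min(\xi_i^+,1))$, and hence on a nonempty open subset of $F^+$. By Lemma 1 and compactness there is $r_0>0$ such that, for $x\in\mathcal K$,
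$$x_i\le\xi_i^-+r_0\ \Rightarrow\ h_i(x)>0,\qquad x_i\ge\xi_i^+-r_0\ \Rightarrow\ h_i(x)<0. \tag{19}$$
For small $\varepsilon$, the map $x\mapsto x+\varepsilon h(x)$ therefore preserves $\mathcal K$. Brouwer's theorem gives an equilibrium in $\mathcal K$.

Decrease $r_0$ so that the set of $x\in F^+$ with $\xi_i^-+r_0<x_i<\xi_i^+-r_0$ for all $i$ is nonempty, and start the algorithm there. Consider the martingale
$$\mathcal M^n=X^n-X^0-\sum_{j<n}\varepsilon_jh(X^j).$$
Suppose $\sup\varepsilon_n<r_0/4$ and $\sup_n\|\mathcal M^n\|_\infty<r_0/4$. Then $X^n$ cannot leave $\mathcal K$. Indeed, before a first exit, the exiting coordinate enters the corresponding strip in (19) for the last time, at distance more than $3r_0/4$ from its bound. From then on the drift points inward, and the martingale contributes less than $r_0/2$. Doob's inequality gives the stated probability. If some $\varepsilon_n\ge r_0/4$, the assertion is trivial for large $C'$. $\square$

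**COROLLARY 1.** *Let $p$ be positive on $[0,1]$, with modulus of continuity $o(t^{2/5})$.*

(i) *There are equilibria, one for each $N$, whose empirical distributions converge weakly to the law with density $p^\alpha/\int_0^1p^\alpha$.*

(ii) *For every $N\ge2k+2$ at which the equilibrium is unique, $X^n$ converges a.s., from every ordered initial state in $F^+$, to a point satisfying (18).*

*If $p$ is Hölder continuous of order $\beta\in(2/5,1]$, the right side of (18) is $O(N^{1-5\beta/2}+N^{-\beta/2})$.*

PROOF. Here $\delta=o(N^{-2/5})$, so the right side of (18) tends to zero, which gives (i). Part (ii) follows from Theorem 2 and the results of [17] quoted in Section 1. In the Hölder case, $\delta=O(N^{-\beta})$. $\square$

**5. Conclusion.** A continuous positive density is enough for the cooperative structure exploited in [17]. It is not enough to ensure that the weights represent the stimuli. For each neighborhood function with $\gamma_1>0$, there is such a density for which no ordered initialization, no Robbins–Monro learning sequence and no number of neurons brings the limiting quantization error below a fixed positive level. For $\gamma_1=0$ no density makes all equilibria bad, since an optimal quantizer is an equilibrium.

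Among positive densities, Hölder continuity of order $\beta$ guarantees equilibria obeying the magnification law if $\beta>2/5$. If $\beta<2/5$ and $\gamma_1>0$, all equilibria may collapse. In terms of the modulus of continuity, Theorem 1(a) and Corollary 1 are separated by a logarithmic factor. Theorem 1(b) shows that smoothness cannot replace positivity at the endpoints.

Theorem 2 produces one well-placed equilibrium and a trapping region around it. It makes no assertion about other equilibria. Theorem 1 covers all equilibria, but we have not determined whether its densities have only one. Thus the exponent $2/5$ is proved sharp for the existence of well-placed equilibria, and it remains open whether assuming uniqueness would permit a lower exponent.
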